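\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\F}{\mathbb F}
\newcommand{\Prb}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Pol}{\mathcal P}
\newcommand{\K}{\mathcal K}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\supp}{\operatorname{supp}}

\title{Universal Identification Curves for Polynomial\\ In-Context Tasks over Finite Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
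\maketitle

\begin{abstract}
Alpay and Alakkad computed the probability that random examples force every answer, or one fixed answer, in a linear task family over $\F_Q$. We prove that the same two curves govern polynomial tasks. Let $D$ be the dimension of the polynomial functions of degree at most $r$ on $\F_Q^m$, and reveal examples at distinct uniformly random inputs. For every fixed prime power $Q$, the whole sequence of residual hypothesis counts is within $o(1)$, in total variation, of the sequence for a $D$-dimensional linear family. This holds uniformly over $1\le r\le(Q-1)m-2$ with $|r-(Q-1)m/2|\ge m^{39/40}$. Thus Reed--Muller codes of all these degrees recover from random erasures with the constant overhead, and the limiting success probability, of a random linear code. The proof rests on a bound for sparse linear dependencies among examples and on an entropy inequality for arbitrary distributions of polynomials.
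\end{abstract}

\section{Introduction}

A context forces the answer to a query when all tasks consistent with its examples agree on that query. Alpay and Alakkad \cite{AA} computed how likely this is for linear tasks on $\F_Q^d$ with $n$ independent uniform examples. The probabilities of forcing every query, and of forcing a fixed nonzero query, are
\[
I_d(n)=\prod_{i=0}^{d-1}(1-Q^{i-n}),
\qquad
J_d(n)=\sum_jR_{n,d,Q}(j)\,\frac{Q^j-1}{Q^d-1},
\]
where $R_{n,d,Q}(j)$ is the probability that a uniform $n\times d$ matrix has rank $j$. Their derivation needs a uniformly distributed design matrix. For polynomial tasks of degree at most $r$ in $m$ variables, a row of that matrix lists the values of $D$ monomials at one point. It may have exponentially many entries, all determined by $m$ random field elements. We show that the two curves are nevertheless $I_D(n)+o(1)$ and $J_D(n)+o(1)$, over every finite field, whenever the examples are distinct and
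\begin{equation}\label{eq:range}
1\le r\le(Q-1)m-2,\qquad \bigl|r-\tfrac{Q-1}2m\bigr|\ge m^{39/40}.
\end{equation}
In fact the entire identification process has asymptotically the same law as in the linear case (Theorem~\ref{thm:main}). Condition \eqref{eq:range} admits all but a vanishing fraction of the degrees.

The closest earlier work concerns binary Reed--Muller codes on the erasure channel. Abbe, Shpilka and Wigderson showed that $(1+o(1))D$ random examples identify the polynomial when $r=o(m)$, and that $(1-o(1))D$ examples impose independent conditions when $r=o(\sqrt{m/\log m})$ \cite{ASW}. Sberlo and Shpilka extended the first statement to $r\le m/50$ \cite{SS}. Bhandari, Harsha, Saptharishi and Srinivasan extended the second to $r\le\gamma_0m$ for a small constant $\gamma_0$ \cite{BHSS}. The independence bound of \cite{ASW} has been carried over to arbitrary finite fields \cite{AAGW}. For quadratic forms, the failure probability is known to decay exponentially in the number of surplus examples \cite{CCMZ}. In the range \eqref{eq:range} we replace the $o(D)$ uncertainty of the capacity theorems by a window of bounded width, and we find the limit law inside that window.

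A second line of work treats constant rate, which means $r=m/2+O(\sqrt m)$ over $\F_2$. Capacity was established there by Kudekar et al.\ \cite{KKMPSU}. The gap to capacity at length $N$ was recently shown to be $N^{-1/2+o(1)}$ \cite{Scaling}. Those degrees lie in the window excluded by \eqref{eq:range}, so these results and ours are complementary.

Several ingredients are borrowed. The minimum rank of a set of given size comes from \cite{GGHNY}, which builds on \cite{Wei,HP}. Exposing coordinates to obtain linear constraints on a dependency goes back to Ben-Eliezer, Hod and Lovett \cite{BHL}. Lemma~\ref{lem:light} is the derivative-and-net argument of \cite{KLP,ASW,SS}, and Lemma~\ref{lem:tail} is a variant of the bias estimates in \cite{BHL,SS}. Reducing correlations by conditioning on random observations is the pinning method of \cite{Montanari,RT}. Inequality \eqref{eq:sym} is of the type proved in \cite{GY}.

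\paragraph{Contributions.}
\begin{enumerate}[leftmargin=2.2em]
\item \textbf{Universal identification curves.} The residual hypothesis counts, the full-identification curve and the query-local curve agree asymptotically with those of the linear family (Theorem~\ref{thm:main}, Corollary~\ref{cor:curves}).
\item \textbf{Sparse dependencies.} For a $w$-set of inputs, the average number of dependencies with that support is at most $\varphi^w$, where $\varphi$ decays as a power of $w/D$ with exponent strictly above one (Theorem~\ref{thm:sparse}, Corollary~\ref{cor:sparse}).
\item \textbf{An entropy inequality.} After a small amount of conditioning, the entropy of a random polynomial is controlled by the subgroups of $\F_Q$ under which its individual values are nearly invariant (Theorem~\ref{thm:entropy}).
\end{enumerate}

The entropy inequality shows that the hypotheses surviving just before identification vanish on about a $1/Q$ fraction of the inputs. The dependency bound shows that their number is usually as small as possible. Together these facts determine the law of the remaining steps.

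\section{Polynomial task families}\label{sec:families}

Fix $Q=p^\nu$ with $p$ prime, and write $\F=\F_Q$ and $\mu=(Q-1)/2$. Logarithms, the entropy $H$ and mutual information are in base $Q$. The letters $c,C$ denote positive constants that depend only on $Q$ and may change between occurrences. Asymptotic statements refer to $m\to\infty$, and $m$ is always assumed large.

\subsection{The identification process}

\begin{definition}[Tasks, rank and closure]
Let $\Pol(s,j)$ be the space of functions on $\F^j$ spanned by the monomials $x^\alpha$ with $\alpha\in\{0,\dots,Q-1\}^j$ and $|\alpha|=\sum_i\alpha_i\le s$. Its dimension is $D(s,j)$, which is zero for $s<0$. For $U\subseteq\F^j$, let $\rk_s(U)$ be the dimension of the restriction of $\Pol(s,j)$ to $U$. Let $\cl_s(U)$ be the common zero set of the members vanishing on $U$. We abbreviate $\Pol=\Pol(r,m)$, $D=D(r,m)$ and $N=Q^m$.
\end{definition}

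Examples at the points of $U$ force exactly the queries in $\cl_s(U)$, and $\rk_s(\cl_s(U))=\rk_s(U)$. The space $\Pol(s,j)$ is invariant under affine bijections of $\F^j$.

\begin{definition}[Residual dimension and bias]
Let $x_1,\dots,x_N$ be a uniformly random ordering of $\F^m$. Put
\[
V_n=\{f\in\Pol:f(x_1)=\dots=f(x_n)=0\},\qquad k_n=\dim V_n,
\]
with $k_n=0$ for $n>N$. Example $x_n$ is \emph{informative} if $k_n<k_{n-1}$, and \emph{redundant} otherwise. The fraction of inputs at which $f$ vanishes is $z(f)$, and the \emph{bias} of $f$ is $\beta(f)=Qz(f)-1$.
\end{definition}

Exactly $Q^{k_n}$ tasks are consistent with the first $n$ examples. Note that $\Prb(f\in V_n)\le z(f)^n$. If $\Tr:\F\to\F_p$ is the trace and $\chi(a)=e^{2\pi i\Tr(a)/p}$, then
\begin{equation}\label{eq:bias}
\beta(f)=\sum_{a\ne0}\E_x\chi(af(x)).
\end{equation}

Put $\kappa=m^{-1/40}$. Call $r$ \emph{low-rate} if $1\le r\le(\mu-\kappa)m$. A low-rate degree is \emph{small} if $r<\kappa m$ and \emph{large} otherwise. Hoeffding's inequality gives $D\le e^{-c\kappa^2m}N$ for low-rate degrees. Large degrees also satisfy $D\ge2^{\lfloor\kappa m\rfloor}$.

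\subsection{Dimension and rank estimates}

\begin{theorem}[Minimum rank {\cite[Corollary 1.4]{GGHNY}}]\label{thm:minrank}
For $U\subseteq\F^j$, the rank $\rk_s(U)$ is at least the number of vectors with $|\alpha|\le s$ among the first $|U|$ elements of $\{0,\dots,Q-1\}^j$ in lexicographic order. In particular, $|U|\ge Q^i$ implies $\rk_s(U)\ge D(s,i)$.
\end{theorem}

\begin{lemma}[Dimension estimates]\label{lem:dim}
Let $0<\delta\le1/4$ and $0\le r\le(\mu-\delta)m$.
\begin{enumerate}[label=(\roman*)]
\item For $0\le t\le m$,
\[
D(r,m-t)\ge Q^{-(1-c\delta^2)t}D,\qquad D(r-(Q-1)t,m-t)\le Q^{-(1+c\delta)t}D.
\]
\item A set $U\subseteq\F^m$ of density $\rho$ has $\rk_r(U)\ge(\rho+c\delta\min\{\rho,1-\rho\})D$.
\item For all $s\ge0$ and $j\ge1$, $D(s,j-1)\ge(1-s/j)D(s,j)$.
\item Put $A=1+2Q/\kappa$. For $s\ge\kappa m/2$ and $j\le m$,
\[
D(s,j)\le A\,D(s-1,j),\qquad D(s,j+1)\ge(1+1/A)D(s,j).
\]
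\end{enumerate}
\end{lemma}

\begin{proof}
The first exponent of a uniform monomial of $\Pol(s,j)$ has law $\pi_a=D(s-a,j-1)/D(s,j)$. This law is nonincreasing in $a$, and its mean is at most $s/j$ by symmetry. Hence $\pi_0\ge\max\{1/Q,1-s/j\}$, which proves (iii). If $s\le(\mu-\delta/2)j$, the mean is at least $\delta/2$ below that of the uniform law. Since $\pi_0$ and $\pi_{Q-1}$ are the largest and smallest masses,
\begin{equation}\label{eq:pi}
\pi_0\ge1/Q+c\delta,\qquad\pi_{Q-1}\le1/Q-c\delta.
\end{equation}

For (i), remove one variable at a time. With $s=r$ fixed, \eqref{eq:pi} applies while $j\ge(1-\delta/Q)m$, hence in at least $\delta t/Q$ of the first $t$ steps. In the other steps use $\pi_0\ge1/Q$. For the second inequality, the step $(s,j)\mapsto(s-Q+1,j-1)$ preserves $s\le(\mu-\delta)j$, so \eqref{eq:pi} applies until the dimension is zero.

For (ii), let $D\Lambda(\rho)$ be the bound in Theorem~\ref{thm:minrank}. Let $\Lambda_0$ be the piecewise linear function starting at zero with slope $Q\pi_a$ on $[a/Q,(a+1)/Q]$, where $(s,j)=(r,m)$. It is concave and $\Lambda_0(1)=1$. Splitting by the first exponent and inducting on $m$ gives $\Lambda(\rho)\ge\Lambda_0(\rho)\ge\rho$ in every nonnegative degree. By \eqref{eq:pi}, the concave function $\Lambda_0(\rho)-\rho$ is at least $c\delta$ at $1/Q$. This proves (ii).

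For (iv), a monomial of degree $s$ has at least $s/Q$ divisors of degree $s-1$, and each such divisor divides at most $j$ monomials of degree $s$. This gives the first inequality. The second follows from $D(s,j+1)\ge D(s,j)+D(s-1,j)$.
\end{proof}

\section{Sparse dependencies among examples}\label{sec:sparse}

A context of about $D$ examples has at most about $(eD/w)^w$ subsets of size $w$. To exclude short dependencies, we need a bound that improves on $(w/D)^w$.

\begin{definition}[Syndromes]
The \emph{degree-$s$ syndrome} of a vector $u:\F^m\to\F$ is the functional $f\mapsto\sum_xu(x)f(x)$ on $\Pol(s,m)$. A \emph{degree-$s$ dependency} is a vector with zero syndrome. Let $M(s,m,w)$ be the largest number of vectors of Hamming weight $w$ that share a degree-$s$ syndrome.
\end{definition}

\begin{lemma}[Partition of a code of positive rate]\label{lem:partition}
Let $0<\theta\le1/4$ and $k=\lceil\log(8/\theta^4)\rceil$. Let $\K\subseteq\F^T$ be a subspace of dimension at least $\theta|T|$. There is a partition $T=T_0\cup T_1\cup\dots\cup T_k\cup E\cup R$, with empty parts allowed, such that:
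\begin{enumerate}[label=(\alph*)]
\item for $1\le j\le k$, some $u_j\in\K$ has $T_j\subseteq\supp u_j\subseteq T_1\cup\dots\cup T_j$;
\item each $x\in R$ is in the support of a word of $\K$ that vanishes on $T_0$ and has at most $2/\theta$ nonzero entries in $R$;
\item $2\theta|R|-|E|\ge\theta^4|T|/8$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a basis $(b_j)_{j\in J}$ of $\K$ in reduced echelon form, and put $J_x=\{j:b_j(x)\ne0\}$. Let $T_0=\{x:J_x=\varnothing\}$. The sets $R_j=\{x:J_x=\{j\}\}$ are disjoint and nonempty, so at least $\theta|T|/2$ indices have $|R_j|\le2/\theta$. Put each of these indices in a set $I$ independently with probability $\theta^2/2$, and let $R=\bigcup_{j\in I}R_j$. The words $b_j$, $j\in I$, give (b).

Choose $u_1,\dots,u_k$ independently and uniformly from the span of $\{b_j:j\notin I\}$. They vanish on $R\cup T_0$. Let $T_j$ be the part of $\supp u_j$ outside the earlier supports, and let $E$ contain all points not yet assigned. This gives (a).

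If $x\in E$, then either $|J_x|\ge2$ and $J_x\subseteq I$, or $J_x\not\subseteq I$ and all $u_j(x)$ vanish. Thus $\Prb(x\in E)\le\theta^4/4+Q^{-k}\le3\theta^4/8$. Also $2\theta\,\E|R|\ge\theta^4|T|/2$. Some outcome therefore satisfies (c).
\end{proof}

\begin{theorem}[Counting vectors with a given syndrome]\label{thm:sparse}
There is $C_1=C_1(Q)$ with the following property. Let $0<\theta\le1/4$, and let $r,m_0,j_0,B,W$ be positive integers with $W\le Q^{j_0}$. Suppose that for all $i\ge0$ and $m\le m_0$,
\begin{equation}\label{eq:flats}
U\subseteq\F^m,\quad\rk_{r-i}(U)\le W\quad\Longrightarrow\quad|U|\le Q^{j_0+Bi}.
\end{equation}
Put $\Gamma=C_1B\theta^{-5}$. Then for all $i\ge0$, $0\le m\le m_0$ and $0\le w\le W$,
\[
M(r-i,m,w)\le\frac{(Q^m\varphi)^w}{w!},\qquad\text{where }\varphi=Q^{\Gamma-(1-2\theta)\ell},\quad\ell=m-j_0-Bi.
\]
\end{theorem}

\begin{proof}
We induct on $m$, simultaneously for all $i$ and $w$. The claim is trivial if $w=0$ or $\varphi\ge Q$. So assume $w\ge1$ and $\varphi<Q$, whence $m\ge\ell>\Gamma-1$. Put $s=r-i$ and $L=\lceil5/\theta\rceil<m$, and write $N=Q^m$ and $\bar N=Q^{m-L}$. Let $\pi(x,y)=x$ be the projection from $\F^{m-L}\times\F^L$ to $\F^{m-L}$.

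We first show that, for $v\le W$, the number of weight-$v$ vectors with a given syndrome on whose support $\pi$ is injective is at most
\begin{equation}\label{eq:inj}
(N\varphi/16)^v/v!.
\end{equation}
We may assume $v\ge1$. Such a vector projects to a weight-$v$ vector $\bar u$ on $\F^{m-L}$ whose degree-$s$ syndrome is prescribed. Let $T=\supp\bar u$, and let $\K$ be the space of degree-$(s-1)$ dependencies supported in $T$. The original vector is determined by $\bar u$ and a lift $y:T\to\F^L$.

\emph{Case 1: $\dim\K\le\theta v$.} By induction there are at most $(\bar N\varphi Q^{(1-2\theta)L})^v/v!$ choices of $\bar u$. For each coordinate $y_j$, the given syndrome prescribes $\sum_{x\in T}\bar u(x)y_j(x)f(x)$ for every $f\in\Pol(s-1,m-L)$. So $\bar uy_j$ lies in a fixed coset of $\K$, and there are at most $Q^{\theta Lv}$ lifts. This case contributes at most $(N\varphi Q^{-\theta L})^v/v!\le(N\varphi/32)^v/v!$ vectors.

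\emph{Case 2: $\dim\K>\theta v$.} Apply Lemma~\ref{lem:partition}, and put $T'=T_1\cup\dots\cup T_k\cup E$ and $g=\lfloor2/\theta\rfloor$. We claim that
\[
R\subseteq\cl_{s-1-g}(T').
\]
For $x\in R$, take the word $b$ from (b). A product $q$ of at most $g$ affine functions is nonzero at $x$ and vanishes at the other points of $R\cap\supp b$. If $f\in\Pol(s-1-g,m-L)$ vanishes on $T'$, then $0=\sum_{x'}b(x')q(x')f(x')=b(x)q(x)f(x)$. This proves the claim.

Now fix the sizes of the parts and enumerate $\bar u$ in the following order. Put $\varphi_1=\varphi Q^{L+B}$.
\begin{itemize}
\item For $j=1,\dots,k$, specify $u_j$ on $T_1\cup\dots\cup T_{j-1}$, in at most $Q^v$ ways. Then $u_j|_{T_j}$ has a known degree-$(s-1)$ syndrome. By induction there are at most $(\bar N\varphi_1)^{|T_j|}/|T_j|!$ choices for it, and it determines $T_j$.
\item Choose $E$ in at most $\bar N^{|E|}/|E|!$ ways.
\item By the claim and \eqref{eq:flats}, choose $R$ in at most $(\bar NQ^{L+B(g+1)-\ell})^{|R|}/|R|!$ ways.
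\item Specify $\bar u$ on $T'\cup R$, in at most $Q^v$ ways. Then $\bar u|_{T_0}$ has a known degree-$(s-1)$ syndrome, which leaves at most $(\bar N\varphi_1)^{|T_0|}/|T_0|!$ choices.
\end{itemize}
Since $\varphi^{-1}\le Q^{(1-2\theta)\ell}$, property (c) gives
\[
\varphi^{v-|E|-|R|}Q^{-\ell|R|}\le\varphi^vQ^{-\ell(2\theta|R|-|E|)}\le\varphi^vQ^{-\theta^4\ell v/8}.
\]
Summed over all part sizes, the products of reciprocal factorials total at most $(k+3)^v/v!$. There are at most $Q^{Lv}$ lifts, and $k,L,g\le C/\theta$. Hence this case contributes at most $(N\varphi Q^{CB/\theta-\theta^4\ell/8})^v/v!$ vectors, where $C$ does not depend on $C_1$. For $C_1$ large this is at most $(N\varphi/32)^v/v!$. The two cases prove \eqref{eq:inj}.

It remains to remove injectivity. Under a uniform linear surjection onto $\F^{m-L}$, the expected number of points of a $w$-set that share their image with another of its points is at most $w^2Q^{L-m}\le wQ^{L-\ell}$. Put $\zeta=2Q^{L-\ell}$. By Markov's inequality and averaging, one surjection leaves at most $\zeta w$ such points for at least half of the vectors with the given syndrome. Change coordinates so that it is $\pi$. Specify those points and their coefficients directly, and apply \eqref{eq:inj} to the rest:
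\[
M(s,m,w)\le2\sum_{j\le\zeta w}\frac{(QN)^j}{j!}\frac{(N\varphi/16)^{w-j}}{(w-j)!}
\le2\,\frac{(N\varphi/8)^w}{w!}\,(16Q^{1+\ell})^{\zeta w}.
\]
For $C_1$ large, $(16Q^{1+\ell})^\zeta\le2$. This completes the induction.
\end{proof}

\begin{corollary}[A power saving]\label{cor:sparse}
For large degrees and $1\le w<D$,
\[
M(r,m,w)\le\frac{(N\varphi_w)^w}{w!},\qquad\varphi_w=Q^{C\kappa^{-12}}(w/D)^{1+c\kappa^2}.
\]
\end{corollary}

\begin{proof}
Take $W=w$, $m_0=m$ and $B=\lceil A^2\rceil\le C\kappa^{-2}$. Let $j_0\ge1$ be least with $D(r,j_0)>w$; in particular $w\le Q^{j_0}$. If $j_0+Bi\le m$, then $r-i\ge\kappa m/2$. Since $(1+1/A)^B\ge A$, Lemma~\ref{lem:dim}(iv) gives $D(r-i,j_0+Bi)\ge D(r,j_0)>w$. Theorem~\ref{thm:minrank} now gives \eqref{eq:flats}, which is trivial when $j_0+Bi>m$.

Write the first exponent in Lemma~\ref{lem:dim}(i), for $\delta=\kappa$, as $1-4\theta$ with $\theta=c\kappa^2$. With $\ell=m-j_0$ we have
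\[
w/D\ge D(r,j_0-1)/D\ge Q^{-(1-4\theta)(\ell+1)}.
\]
Hence $Q^{-(1-2\theta)\ell}\le Q(w/D)^{1+2\theta}$. Theorem~\ref{thm:sparse} applies with $\Gamma\le C\kappa^{-12}$.
\end{proof}

The saving has two sources. A support with few dependencies in lower degree has few admissible lifts. A support with many of them places a positive fraction of its points in a small closure.

\section{Subgroup profiles and entropy}\label{sec:entropy}

A polynomial can be biased because its values on part of the input space lie in a proper additive subgroup of $\F$. This section bounds the number of such polynomials, and then extends the bound to arbitrary distributions.

\begin{definition}[Profile]
A \emph{profile} $G$ assigns an additive subgroup $G(x)\le\F$ to each $x\in\F^m$. Put
\[
v(G)=\E_x\log|G(x)|\in[0,1],\qquad\Pol_G=\{f\in\Pol:f(x)\in G(x)\text{ for all }x\}.
\]
\end{definition}

An \emph{information set} of a linear space of functions is a minimal set of inputs on which restriction is injective. Its size is the dimension of the space. If the space is translation invariant, so is the collection of its information sets.

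\subsection{Polynomials confined to a profile}

\begin{lemma}[The trace nearly determines a polynomial]\label{lem:trace}
Uniformly over low-rate degrees and sets $U\subseteq\F^m$ of density $\rho$, at most $Q^{(\rho+o(1))D}$ members $f\in\Pol$ have $\Tr f$ supported in $U$.
\end{lemma}

\begin{proof}
The $\F_p$-space $\Tr\Pol$ is translation invariant and has dimension at most $\nu D$. Some translate of an information set meets $U$ in at most $\rho\nu D$ points. So at most $Q^{\rho D}$ traces are supported in $U$. It remains to show that $Q^{o(D)}$ polynomials have zero trace.

For $1\le i<\nu$, raising to the power $p^i$ acts on exponents through a permutation $\sigma$ of $\{0,\dots,Q-1\}$ with $\sigma(0)=0$ and $\sigma(1)=p^i$. If $\Tr f=0$, each monomial $x^\alpha$ of $f$ must cancel against a conjugate of a monomial of $f$. So $|\sigma\alpha|\le r$ for one of these $\sigma$. We show that only $o(D)$ vectors satisfy both $|\alpha|\le r$ and $|\sigma\alpha|\le r$.

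If $r\le m^{1/3}$, then $D\le\binom{m+r}r=(1+o(1))\binom mr$. Thus almost all monomials are multilinear of degree $r$, and these have $|\sigma\alpha|=p^ir>r$.

Otherwise choose $y\in(0,1)$ so that the law proportional to $y^a$ on $\{0,\dots,Q-1\}$ has mean $r/m$. Then $y\ge cr/m$ and $1-y\ge c\kappa$. Put $Y=\sum_ay^a$. A sum of $m$ independent samples from this law is integer valued, lies in $[0,(Q-1)m]$ and has mean $r$. So it is at least $r$ with probability at least $1/(Qm)$, and likewise at most $r$. Its law is log-concave, hence unimodal, so it equals $r$ with probability at least $(Qm)^{-2}$. Therefore $D\ge(Qm)^{-2}y^{-r}Y^m$. On the other hand, the number of vectors in question is at most
\[
y^{-r}\Bigl(\sum_ay^{(a+\sigma a)/2}\Bigr)^m
=y^{-r}\Bigl(Y-\tfrac12\sum_a(y^{a/2}-y^{\sigma a/2})^2\Bigr)^m
\le y^{-r}Y^me^{-cmy(1-\sqrt y)^2},
\]
where the last step keeps only $a=1$. Since $my(1-\sqrt y)^2\ge c\min\{r,\kappa^2m\}\ge cm^{1/3}$, this is $o(D)$.
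\end{proof}

\begin{proposition}[Strict dimension loss]\label{prop:profile}
For low-rate degrees and every profile $G$, with $v=v(G)$,
\[
\log|\Pol_G|\le\bigl(v-c\kappa\min\{v,1-v\}\bigr)D.
\]
\end{proposition}

\begin{proof}
Put $\Phi(G)=v(G)D-\log|\Pol_G|$. Averaging over the translates of an information set gives $\Phi\ge0$. We have $\Pol_G\cap\Pol_{G'}=\Pol_{G\cap G'}$ and $\Pol_G+\Pol_{G'}\subseteq\Pol_{G+G'}$, so
\[
\Phi(G\cap G')+\Phi(G+G')\le\Phi(G)+\Phi(G').
\]
Also $\Phi$ is invariant under affine bijections of the inputs and under multiplication by nonzero scalars. Hence the profiles $G^+=\sum_{a\ne0}aG$ and $G^-=\bigcap_{a\ne0}aG$ satisfy $\Phi(G^\pm)\le Q\Phi(G)$. They take only the values $0$ and $\F$, and for such profiles the proposition is Lemma~\ref{lem:dim}(ii).

If $G=0$ on at least a quarter of the inputs, then $v\le v(G^+)\le3/4$, and the claim follows. If $G=\F$ on at least a quarter, then $1/4\le v(G^-)\le v$, and it follows again.

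Otherwise some proper nonzero subgroup $G_0$ is the value of $G$ on a set of density at least $c_0=c_0(Q)>0$. Fix $k$ with $(1-c_0)^k\le1/(8\nu)$. Let $G'(x)=\bigcap_{j\le k}G(A_jx)$, where the $A_j$ are independent uniform affine bijections. At each $x$, we have $G'(x)\ne0$ with probability at least $c_0^k$, and $G'(x)\not\subseteq G_0$ with probability at most $1/(8\nu)$. Each $A_j$ sends two distinct points to a uniform distinct pair, so the corresponding densities have variance $O(1/N)$. Fix the maps so that the first density is at least $c_0^k/2$ and the second is at most $1/(4\nu)$.

If the first density is at most $1/2$, then $Q\Phi(G')\ge\Phi((G')^+)\ge c\kappa D$. If it exceeds $1/2$, then $v(G')\ge1/(2\nu)$. In this case choose $a\ne0$ with $\Tr(aG_0)=0$. Lemma~\ref{lem:trace} gives $\log|\Pol_{G'}|\le(1/(4\nu)+o(1))D$, so $\Phi(G')\ge cD$. In both cases we conclude from $\Phi(G')\le k\Phi(G)$.
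\end{proof}

\begin{lemma}[Approximate confinement]\label{lem:approx}
Let $G$ be a profile and $g$ a random element of $\Pol$. Suppose that $\Prb(g(x)\notin G(x))\le\xi\le1$ for an independent uniform $x$. One can replace $G(x)$ by $\F$ on a set of density at most $C\xi^{1/3}$ so that the resulting profile $G'$ satisfies
\[
H(g)\le\log|\Pol_{G'}|+C\xi^{1/3}D.
\]
\end{lemma}

\begin{proof}
The case $\xi=0$ is immediate. Otherwise sample $s=\lceil\xi^{-1/2}D\rceil$ independent uniform points. Let $\Pol_j$ be the group of polynomials satisfying $f(x)\in G(x)$ at the first $j$ of them. Let $U_j$ be the set of inputs at which some member of $\Pol_j$ violates this condition. The sets $U_j$ decrease, and the expected density of $U_j$ is $\Prb(\Pol_{j+1}\ne\Pol_j)$. The chain has at most $\nu D$ strict steps, so $U_s$ has expected density at most $\nu\xi^{1/2}$.

An element of a group of order at most $Q$ that is nonzero with probability $q$ has entropy at most $Cq^{5/6}$. By concavity, the residues $g(x)+G(x)$ at the sampled points have expected joint entropy at most $Cs\xi^{5/6}\le C\xi^{1/3}D$. Fix a sample that meets both bounds up to constants. The residues determine the coset of $g$ modulo $\Pol_s$. Replacing $G$ by $\F$ on $U_s$ gives a profile with $\Pol_s\subseteq\Pol_{G'}$.
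\end{proof}

\subsection{Profiles of an arbitrary random polynomial}

\begin{theorem}[Entropy inequality]\label{thm:entropy}
Let $r$ be a large degree, put $\eta=Q^{-\kappa^{-16}}$, and let $f\in\Pol$ have any distribution. There are a function $Z$ of $f$, taking at most $Q^{\eta D}$ values, and profiles $G_Z$ such that, with $v_Z=v(G_Z)$:
\begin{enumerate}[label=(\roman*)]
\item $|G_Z(x)|\,\Prb(f(x)=0\mid Z)\le1+C\eta^{1/4}$ for every $x$ and every value of $Z$;
\item $H(f)\le D\,\E\bigl[v_Z-c\kappa\min\{v_Z,1-v_Z\}\bigr]+C\eta^{1/12}D$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: conditioning on slices.} Put $t=\lceil\kappa^{-19}\rceil$ and $d=\lfloor m/(Qt)\rfloor\ge c\kappa^{-21}$. Choose disjoint blocks $B_{i,a}$ of $d$ coordinates, for $1\le i\le t$ and $a\in\F\setminus\{0\}$. For $s=(s_{i,a})$ with $s_{i,a}\in\F^{B_{i,a}}$, let
\[
\Sigma(s)=\bigcup_{i,a}\{y\in\F^m:y|_{B_{i,a}}=s_{i,a}\}.
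\]
By Lemma~\ref{lem:dim}(iv), $\rk_r\Sigma(s)\le Qt\,D(r,m-d)\le Qt\,e^{-c\kappa d}D\le\eta^2D$.

Let $s^1,s^2,\dots$ be independent and uniform, and let $Z_j$ be the restriction of $f$ to $\Sigma(s^1)\cup\dots\cup\Sigma(s^j)$. The average of $H(f(x)\mid Z_j)$ over $x$ and the slices lies in $[0,1]$ and is nonincreasing in $j$. For some $j\le1/\eta$, its next decrement is at most $\eta$. We can therefore fix $s^1,\dots,s^j$ so that $Z=Z_j$ satisfies
\begin{equation}\label{eq:pin}
\E_{x,s}\,I\bigl(f(x);f|_{\Sigma(s)}\mid Z\bigr)\le\eta.
\end{equation}
This $Z$ takes at most $Q^{\eta D}$ values.

\emph{Step 2: near independence on affine subspaces.} Given $x$ and $s$, define $h_i\in\F^m$, supported on $\bigcup_aB_{i,a}$, by
\[
h_i|_{B_{i,a}}=(s_{i,a}-x|_{B_{i,a}})/a.
\]
For $\omega\in\F^t$, put $x_\omega=x+\sum_i\omega_ih_i$. If $\omega_i=a\ne0$, then $x_\omega|_{B_{i,a}}=s_{i,a}$. Hence $x_\omega\in\Sigma(s)$ for every $\omega\ne0$. Moreover $x,h_1,\dots,h_t$ are independent and uniform on their respective spaces, so replacing $x$ by $x_\omega$ preserves their joint law.

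Let $Y=(Y_\omega)_\omega=(f(x_\omega))_\omega$. By \eqref{eq:pin} and this symmetry, each $Y_\omega$ has, given $Z$, average mutual information at most $\eta$ with all the other entries. The chain rule gives
\[
\E_{x,h}\Bigl[\sum_\omega H(Y_\omega\mid Z)-H(Y\mid Z)\Bigr]\le\eta Q^t.
\]
The bracket is nonnegative, and the $h_i$ are linearly independent with probability at least $1-tQ^{-d}\ge1/2$. Fix linearly independent $h_i$ for which its average over $x$ is at most $2\eta Q^t$.

\emph{Step 3: resampling within a small local code.} Put $k=\lfloor(\mu-\kappa/2)t\rfloor$. Hoeffding's inequality gives $D(k,t)\le e^{-c\kappa^2t}Q^t\le\eta Q^t$. Use linear coordinates in which $h_1,\dots,h_t$ are the first basis vectors. Let $\Pol'\subseteq\Pol$ be spanned by the monomials with $\alpha_1+\dots+\alpha_t\le k$. For a uniform monomial of $\Pol$, conditional on its multiset of exponents, the first $t$ exponents are a sample without replacement with mean at most $\mu-\kappa$. Hoeffding's inequality for such samples \cite{Hoeffding} shows that $\Pol'$ has codimension at most $e^{-c\kappa^2t}D\le\eta D$.

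Let $Z'=(Z,f+\Pol')$, let $f'$ be a conditionally independent copy of $f$ given $Z'$, and put $g=f'-f\in\Pol'$. Then $H(f\mid Z')=H(f'\mid Z',f)=H(g\mid Z',f)$, so
\begin{equation}\label{eq:diff}
H(f)\le2\eta D+H(g\mid Z).
\end{equation}
The array $\Delta=(g(x_\omega))_\omega$ lies in $\Pol(k,t)$, so $H(\Delta)\le\eta Q^t$. Consequently
\[
\sum_\omega H(Y_\omega\mid Z,\Delta_\omega)\ge H(Y\mid Z,\Delta)\ge H(Y\mid Z)-\eta Q^t.
\]
Together with Step 2, this gives $\E_xI(f(x);g(x)\mid Z)\le3\eta$. By symmetry the same holds with $f'$ in place of $f$.

\emph{Step 4: approximate stabilizers.} Let $q_{Z,x}$ be the law of $f(x)$ given $Z$, which is also that of $f'(x)$. Let $\tau_{Z,x}(a)$ be the $\ell^1$ distance between $q_{Z,x}$ and its translate by $a$. Given $Z$ and $g(x)=a$, the law of $f'(x)$ is the translate by $a$ of the law of $f(x)$. Pinsker's inequality, applied to each of them, and the triangle inequality give
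\[
\E\,\tau_{Z,x}(g(x))\le C\sqrt\eta.
\]
Let $G_Z(x)$ be the subgroup generated by $\{a:\tau_{Z,x}(a)\le\eta^{1/4}\}$. The function $\tau_{Z,x}$ is subadditive, and each element of this subgroup is a sum of at most $Q$ generators. Hence $q_{Z,x}(a)\ge q_{Z,x}(0)-Q\eta^{1/4}$ on $G_Z(x)$. Summing over $a$ proves (i).

Markov's inequality gives $\Prb(g(x)\notin G_Z(x))\le C\eta^{1/4}$. For each value of $Z$, apply Lemma~\ref{lem:approx} to the conditional law of $g$, and then apply Proposition~\ref{prop:profile}. Changing a profile on a set of density $\rho$ changes $v$ by at most $\rho$. Averaging over $Z$, using concavity of $\xi^{1/3}$, and substituting in \eqref{eq:diff} proves (ii).
\end{proof}

Part (i) will make it costly for $f$ to vanish on the examples. Part (ii) says that the entropy available to meet this cost is strictly smaller, unless the profile is nearly $0$ everywhere or nearly $\F$ everywhere.

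\section{Balance of the surviving hypotheses}\label{sec:balance}

\begin{definition}[Regular degrees]\label{def:regular}
A sequence $r=r(m)$ is \emph{regular} if, for each fixed $K\ge1$ and $n=D-K$, there is $b=b(m)\to0$ such that:
\begin{enumerate}[label=(\alph*)]
\item with probability $1-o(1)$, every nonzero $f\in V_n$ has $|\beta(f)|\le b$;
\item $\E\,|\{f\in V_n:|\beta(f)|\le b\}|\le Q^K+o(1)$.
\end{enumerate}
\end{definition}

We will always have $bD\to\infty$. Negative bias is then harmless in (a), since the expected number of $f\in V_n$ with $\beta(f)<-b$ is at most $Q^K(1-b)^n=o(1)$.

\subsection{Polynomials of low weight}

\begin{lemma}[Low weights do not survive]\label{lem:light}
There is $C_2=C_2(Q)$ such that the following holds. Let $0<\delta\le1/4$, $1\le r\le(\mu-\delta)m$ and $n\ge3D/4$. The probability that $V_n$ contains a nonzero $f$ with $1-z(f)\le Q^{-C_2/\delta^2}$ is at most $C\exp(-cD^{c\delta})$.
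\end{lemma}

\begin{proof}
Let $a(\omega)$ count the polynomials with $1-z(f)\le\omega$. For $\omega<1/N$ it equals $1$. For $1/N\le\omega\le1/10$, let $t$ be largest with $Q^t\omega\le1/10$. For a $t$-dimensional subspace $U$, put $f_U(x)=\sum_{y\in x+U}f(y)$. Since $\sum_{y\in\F}y^j=0$ for $0\le j<Q-1$, the map $f\mapsto f_U$ has rank
\[
D_t=D(r-(Q-1)t,m-t)\le C\omega^{1+c\delta}D,
\]
by Lemma~\ref{lem:dim}(i). If $1-z(f)\le\omega$ and $U$ is uniform, then $\Prb(f_U(x)\ne f(x))\le Q^t\omega\le1/10$ for every $x$. In particular $D_t=0$ forces $f=0$. So $a(\omega)=1$ unless $\omega D\ge cD^{c\delta}$.

Suppose $D_t\ge1$. Take $k\le C\log(1/\omega)$ independent subspaces, enough that a plurality vote among the $f_U(x)$ errs with probability at most $\omega/8$. With probability at least $1/2$, the resulting function is within Hamming distance $\omega N/4$ of $f$. Among the polynomials counted by $a(\omega)$, choose a maximal family with pairwise distances greater than $\omega N/2$. One choice of subspaces works for half of the family, and those members have distinct tuples $(f_U)$. The family therefore has at most $2Q^{kD_t}$ members, and $a(\omega)\le Q^{(k+1)D_t}a(\omega/2)$. Iteration gives
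\[
\log a(\omega)\le C\omega^{1+c\delta}\log(1/\omega)\,D.
\]
For $C_2$ large and $\omega\le Q^{-C_2/\delta^2}$, this yields $a(\omega)\le e^{\omega D/8}$. The expected number of $f\in V_n$ with $\omega/2<1-z(f)\le\omega$ is then at most $a(\omega)e^{-\omega n/2}\le e^{-\omega D/4}$. Sum over the dyadic scales with $a(\omega)>1$.
\end{proof}

\subsection{Small degrees}

\begin{lemma}[Bias tail]\label{lem:tail}
Let $r$ be a small degree, let $0<\xi,y<1/2$, and suppose $t=\lceil\log(8Q^4/(\xi y^2))\rceil\le m/2$. For uniform $f\in\Pol$,
\[
\Prb(\beta(f)\ge y)\le C\,Q^{-(1-C\xi^{1/3}-o(1))D(r,m-t)},
\]
with $o(1)$ independent of $\xi$ and $y$.
\end{lemma}

\begin{proof}
By \eqref{eq:bias} and invariance under scalars, it suffices to bound the probability that $\E_x\chi(f(x))$ has modulus at least $y/Q$ and argument in a fixed arc of length $\pi/p$. Fix such an $f$. The mean of $\chi(f)$ on a uniform affine $t$-dimensional subspace has variance at most $Q^{-t}$. By Chebyshev's inequality, it is within $y/(2pQ)$ of the global mean except with probability $\xi/2$. It is then nonzero, with argument in the concentric arc of length $3\pi/(2p)$. So for at least half of the $t$-dimensional subspaces $U$, this last property holds on all but a fraction $\xi$ of the cosets of $U$.

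It thus suffices to bound the probability of that event for fixed $U$. Add to $f$ an independent uniform $g\in\Pol(r,m-t)$, regarded as a function on $\F^m/U$, and condition on $f$. Adding $g$ rotates each coset mean by $\chi(g)$. Since the arc is shorter than $2\pi/p$, each coset admits at most one value of $\Tr g$. Any two successful choices of $g$ therefore have equal traces outside a fraction $2\xi$ of the cosets. Subtract one successful choice from a uniform successful choice. Lemma~\ref{lem:approx}, with the constant profile $\ker\Tr$, and Lemma~\ref{lem:trace} bound the number of successful choices by $Q^{(C\xi^{1/3}+o(1))D(r,m-t)}$.
\end{proof}

\begin{proposition}[Small degrees are regular]\label{prop:small}
Every sequence of small degrees is regular.
\end{proposition}

\begin{proof}
Here $D>m$ and $\log D\le\log\binom{m+r}r=o(m)$. Lemma~\ref{lem:dim}(iii) gives $D(r,m-t)\ge(1-2\kappa)^tD$ for $t\le m/2$.

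Fix $y>0$. Lemma~\ref{lem:tail}, with $\xi$ arbitrarily small, shows that $Q^{o(D)}$ polynomials have bias at least $y$. Put $\omega_0=Q^{-16C_2}$. Those with $z(f)\le1-\omega_0$ contribute an expected $Q^{o(D)}(1-\omega_0)^n=o(1)$ members to $V_n$. Lemma~\ref{lem:light}, with $\delta=1/4$, excludes the other nonzero ones. Since $y$ is arbitrary, (a) holds for some $b\to0$ with $bD\to\infty$.

Now fix $\xi$ small. Lemma~\ref{lem:tail} gives $\Prb(\beta(f)\ge y)\le Ce^{-cDy^{1/4}}$ uniformly for $D^{-2}\le y<1/2$. Since $\Prb(f\in V_n)\le Q^{-n}e^{n\beta(f)}$, the expectation in (b) is at most
\[
Q^K\Bigl(e^{1/D}+\sum_yCe^{2yD-cDy^{1/4}}\Bigr),
\]
where $y$ runs over the numbers $2^jD^{-2}\le b$ with $j\ge0$. There are $O(\log D)$ terms, each at most $Ce^{-c\sqrt D}$. This proves (b).
\end{proof}

\subsection{Large degrees}

\begin{proposition}[Large degrees are regular]\label{prop:large}
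Every sequence of large degrees is regular.
\end{proposition}

\begin{proof}
Put $\epsilon=Q^{-\kappa^{-15}}$ and $b=\epsilon/100$, and let $\eta$ be as in Theorem~\ref{thm:entropy}. Then $\eta^{1/12}=o(\kappa b^2)$, while $m/D$ and $D/N$ are smaller than every fixed power of $\eta$.

\emph{Proof of (a).} Lemma~\ref{lem:light}, with $\delta=\kappa$, excludes nonzero polynomials with $z(f)>1-b$. It remains to exclude
\begin{equation}\label{eq:bad}
(1+b)/Q\le z(f)\le1-b.
\end{equation}
A uniform $n$-set can be coupled to contain $n$ independent uniform points $X=(X_1,\dots,X_n)$. Suppose that, with probability at least $1/m$, some $f$ satisfying \eqref{eq:bad} vanishes at all $X_i$. Condition on this event and choose such an $f$ as a function of $X$. We derive a contradiction.

We have $H(X)\ge nm-\log m$ and $H(f)=H(X)-H(X\mid f)$. Let $\psi$ be any real function on $\F^m$ determined by $f$. Bound $H(X\mid f)$ by Gibbs' inequality, using the product law whose factors are proportional to $\mathbf1_{f(x)=0}Q^{\psi(x)}$. This gives
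\begin{equation}\label{eq:gibbs}
H(f)\ge\E\sum_i\psi(X_i)-n\,\E\log\E_x\bigl[\mathbf1_{f(x)=0}Q^{\psi(x)}\bigr]-\log m.
\end{equation}
With $\psi=0$, \eqref{eq:bad} yields $H(f)\ge cbD$.

Next apply Theorem~\ref{thm:entropy} to $f$, and take $\psi(x)=\log|G_Z(x)|$. There are at most $Q^{\eta D}$ such functions, all with values in $[0,1]$. By Hoeffding's inequality and a union bound, their sums over $n$ independent uniform points are all within $C\sqrt\eta\,D$ of their means, except with probability $Q^{-\eta D}$. Conditioning multiplies this probability by at most $m$. Hence $\E\sum_i\psi(X_i)\ge n\E v_Z-C\sqrt\eta\,D$. By Jensen's inequality and part (i) of the theorem, the expected logarithm in \eqref{eq:gibbs} is at most $C\eta^{1/4}$. Thus $H(f)\ge(\E v_Z-C\eta^{1/4})D$. Comparison with part (ii) gives
\[
\E\min\{v_Z,1-v_Z\}\le C\eta^{1/12}/\kappa.
\]

The density of $\{x:G_Z(x)\ne\F\}$ is at most $\nu(1-v_Z)$. So part (i) also gives
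\[
(1+b)/Q\le\E[z(f)\mid Z]\le1/Q+C\eta^{1/4}+\nu(1-v_Z).
\]
Therefore $1-v_Z\ge cb$ for every value of $Z$, and $\min\{v_Z,1-v_Z\}\ge cb\,v_Z$. It follows that $\E v_Z\le C\eta^{1/12}/(\kappa b)=o(b)$. Part (ii) now gives $H(f)=o(bD)$, a contradiction.

\emph{Proof of (b).} Put $\gamma_f(x)=\sum_{a\ne0}\chi(af(x))=Q\mathbf1_{f(x)=0}-1$. Let $E_w(f)$ be the average of $\prod_{x\in T}\gamma_f(x)$ over all $w$-sets $T\subseteq\F^m$. Then
\[
Q^n\,\Prb(f\in V_n)=\sum_{w=0}^n\binom nwE_w(f).
\]
From now on $f$ is uniform in $\Pol$ and $\beta=\beta(f)$. We must show that
\begin{equation}\label{eq:goal}
\sum_{w=0}^n\binom nw\E\bigl[\mathbf1_{|\beta|\le b}E_w(f)\bigr]\le1+o(1).
\end{equation}

For complex $\zeta$ we have $\prod_x|1+\zeta\gamma_f(x)|\le\exp(|\zeta|N|\beta|+|\zeta|^2NQ^2/2)$. For $w\ge1$, put $y=|\beta|+Q\sqrt{w/N}$ and apply Cauchy's estimate on $|\zeta|=w/(Ny)$. Since $\binom Nw\ge(N/w)^w$ and $Q\sqrt{D/N}\le b$,
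\begin{equation}\label{eq:sym}
|E_w(f)|\le(e^{3/2}y)^w\le(10\max\{|\beta|,b\})^w\qquad(w\le D).
\end{equation}

Put $W=2\lceil\epsilon D\rceil$. By \eqref{eq:sym}, the terms of \eqref{eq:goal} with $w>W$ total at most $\sum_{w>W}(10ebD/w)^w=o(1)$ in absolute value.

By orthogonality of characters, $\binom Nw\E E_w(f)$ is the number of degree-$r$ dependencies of weight $w$. In Corollary~\ref{cor:sparse} we have $\varphi_w\le Q^{C\kappa^{-12}-c\kappa^{-13}}w/D=o(w/D)$, uniformly for $1\le w\le W$. Hence
\[
\sum_{w=0}^W\binom nw\E E_w(f)\le1+\sum_{w=1}^W(eD\varphi_w/w)^w=1+o(1).
\]

It remains to show that the event $|\beta|>b$ contributes $o(1)$ to this last sum. By \eqref{eq:bias}, $N^W\E\beta^W$ counts the sequences $(y_i,a_i)_{i\le W}$ with $a_i\ne0$ for which $u=\sum_ia_i\mathbf1_{\{y_i\}}$ is a dependency. If $u$ has weight $w$, the sequence visits $j\le(W-w)/2$ points outside $\supp u$, because it visits each of them at least twice. Given $u$ and these points, there are at most $(QW)^W$ sequences. Therefore
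\[
\E\beta^W\le Q^W\sum_{w+2j\le W}\frac{W^w}{w!}\frac{W^j}{j!}\,\varphi_W^w\Bigl(\frac WN\Bigr)^{W-w-j}
\le\Bigl(Qe^2\max\bigl\{\varphi_W,\sqrt{W/N}\bigr\}\Bigr)^W\le(b/2)^W.
\]
As $W$ is even, $\E[\mathbf1_{|\beta|>b}|\beta|^w]\le b^w2^{-W}$ for $w\le W$. By \eqref{eq:sym}, the contribution in question has absolute value at most $2^{-W}e^{10bD}\le2^{-W}e^{W/20}=o(1)$. This proves \eqref{eq:goal}.
\end{proof}

\section{Exact identification in the limit}\label{sec:main}

Let $k_n^{\mathrm{lin}}$ be $D$ minus the rank of the first $n$ terms of an independent uniform sequence in $\F^D$. This is the residual dimension in the linear family of \cite{AA}.

\begin{theorem}[Universality of the identification process]\label{thm:main}
Fix a prime power $Q$. Uniformly over the degrees satisfying \eqref{eq:range}, the total variation distance between the sequences $(k_n)_{n\ge0}$ and $(k_n^{\mathrm{lin}})_{n\ge0}$ tends to zero as $m\to\infty$.
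\end{theorem}

\begin{proof}
For each redundant example, record the number of informative examples that follow it. The positive records form an integer partition $\Lambda$, which together with $D$ determines the whole sequence. In the linear family, an example drawn at residual dimension $k$ is redundant with probability $Q^{-k}$. So a partition $\lambda$ with parts at most $D$ has probability $Q^{-|\lambda|}\prod_{k=1}^D(1-Q^{-k})$. As $D\to\infty$ this tends to
\[
P(\lambda)=Q^{-|\lambda|}\prod_{k\ge1}(1-Q^{-k}),
\]
which sums to one by Euler's partition formula. It therefore suffices to prove $\liminf\Prb(\Lambda=\lambda)\ge P(\lambda)$ for every fixed $\lambda$, along every sequence of degrees satisfying \eqref{eq:range}. After passing to subsequences, we may assume that the degrees are all small, all large, or all above $\mu m$.

In the first two cases the sequence is regular, by Propositions~\ref{prop:small} and~\ref{prop:large}. Fix $K$ larger than every part of $\lambda$, put $n=D-K$, and let $\mathcal G$ be the event in Definition~\ref{def:regular}(a). Always $k_n\ge K$, and on $\mathcal G$ the set in (b) has $Q^{k_n}-1$ members. Thus
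\[
(Q^K-1)\Prb(\mathcal G)+(Q-1)Q^K\,\Prb(\mathcal G,\ k_n>K)\le Q^K+o(1).
\]
So with probability at least $1-Q^{-K}-o(1)$, the event $\mathcal G$ holds and the first $n$ examples are all informative.

Condition on any such context. Let $V\subseteq V_n$ be a subspace of dimension $k\ge1$ whose common zero set has density $\rho$. At any other input, a uniform member of $V$ takes a uniform value. Averaging the bias over $V$ in two ways gives
\[
(Q-1)\rho=(Q-1)Q^{-k}+O(b).
\]
Since $D=o(N)$, during any bounded number of further steps an example drawn at residual dimension $k$ is redundant with conditional probability $Q^{-k}+o(1)$. Hence
\[
\liminf\Prb(\Lambda=\lambda)\ge(1-Q^{-K})\,Q^{-|\lambda|}\prod_{k=1}^K(1-Q^{-k}).
\]
Let $K\to\infty$.

In the third case, $r'=(Q-1)m-r-1$ is low-rate. The orthogonal complement of $\Pol(r',m)$ under $(f,g)\mapsto\sum_xf(x)g(x)$ is $\Pol(r,m)$ \cite{DGM}. So $V_n$ is the space of degree-$r'$ dependencies supported in $\{x_{n+1},\dots,x_N\}$, and
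\[
k_n=N-n-\rk_{r'}\{x_{n+1},\dots,x_N\}.
\]
Thus $x_n$ is informative in degree $r$ exactly when it is redundant in degree $r'$ for the reversed ordering. Reversing the order and exchanging the two kinds of example replaces $\Lambda$ by its conjugate partition. Since $P$ is invariant under conjugation, this case follows from the first two.
\end{proof}

\begin{corollary}[Full and query-local identification]\label{cor:curves}
The following hold uniformly over the degrees in \eqref{eq:range} and over $n$.
\begin{enumerate}[label=(\roman*)]
\item After $n\le N$ distinct uniform examples, exactly $Q^{D-j}$ tasks remain with probability $R_{n,D,Q}(j)+o(1)$. In particular, every query is forced with probability $I_D(n)+o(1)$.
\item A fixed query $q$ is forced by $n<N$ distinct uniform examples from $\F^m\setminus\{q\}$ with probability $J_D(n)+o(1)$.
\item For $n$ independent uniform examples, of which $n'$ are distinct, every query is forced with probability $\E I_D(n')+o(1)$.
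\end{enumerate}
\end{corollary}

\begin{proof}
Item (i) is a marginal of Theorem~\ref{thm:main}. By translation invariance, the probability in (ii) is $\Prb(k_{n+1}=k_n)$. Its linear counterpart is $\sum_jR_{n,D,Q}(j)Q^{j-D}$, which differs from $J_D(n)$ by at most $Q^{-D}$. For (iii), the set of observed inputs is uniform given its size.
\end{proof}

In coding terms, a Reed--Muller codeword is recoverable from $D+u$ random coordinates with probability $\prod_{i>u}(1-Q^{-i})+o(1)$ for each fixed $u\ge0$. Any surplus tending to infinity therefore suffices, both at rates tending to zero and at rates tending to one, throughout \eqref{eq:range}.

\section{Theoretical problems left open}

\begin{problem}[The central window]
Extend Theorem~\ref{thm:main}, over every finite field, to all degrees with $|r-\mu m|<m^{39/40}$.
\end{problem}

The exponent $39/40$ has not been optimized. Reaching constant rate would need a different argument, because Step 3 of Theorem~\ref{thm:entropy} requires a local code of small rate that contains the restrictions of almost all monomials.

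\begin{problem}[Rate of convergence]
Determine the order of the total variation distance in Theorem~\ref{thm:main} as a function of $r$ and $m$.
\end{problem}

\section{Scope and failure modes}

The field is fixed, the labels are noiseless, and the inputs are uniform. Repeated inputs carry no new information, which is why independent sampling is governed by the number of distinct examples. The outer bounds in \eqref{eq:range} are necessary: for $r=0$ and for $r\ge(Q-1)m-1$, any $D$ distinct examples identify the task. Finally, the results concern which answers a context forces. They make no claim about the answers of a trained language model.

\section{Conclusion}

The identification curves of the linear family persist for polynomial tasks over every finite field and for almost all degrees. Shortly before the context reaches length $D$, its examples are independent with probability close to one, and all surviving nonzero hypotheses are balanced. The remaining steps then follow the rank process of a uniform matrix. In the limit, the degree and the number of variables affect identification only through $D$.

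\end{document}
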